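\documentclass[a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{problem}[proposition]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator{\gn}{gn}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title{A Guessing Game on One Hundred Parabolas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cameron, Dang and Riis proved that there is a triangle-free graph on $100$ vertices whose asymptotic guessing number lies between $77$ and $78$, although the fractional clique cover bound is only $50$. Their example is the Higman--Sims graph, built from the Steiner system $S(3,6,22)$. We give a short proof which needs no design, no code and no knowledge of strongly regular graphs. The vertices are the $100$ quadratic polynomials over the field of five elements, and the verification rests on a table with three rows. A trace computation and Gewirtz's uniqueness theorem show afterwards that the graph is again the Higman--Sims graph.
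\end{abstract}

\section{Introduction}

Guessing games were introduced by Riis \cite{Riis} as a way of studying network coding. A player stands at each vertex of a graph, receives a random symbol, and tries to name it after seeing only the symbols of its neighbours. The guessing number measures how likely the players are to be all correct at once. For undirected graphs, Christofides and Markstr\"om \cite{CM} obtained a lower bound from fractional clique covers and conjectured that it is always exact. The first counterexample \cite{Baber} contained triangles. Cameron, Dang and Riis \cite{CDR} then showed that the bound can be far from the truth without them: the Higman--Sims graph is triangle-free and has guessing number at least $77$, while the bound gives $50$. Later work, partly in the language of storage codes and minrank, produced large triangle-free graphs whose guessing number is a proportion of the order tending to $1$; see \cite{GH,BSY,HX,LWZ}, and also \cite{BZ}. Our subject is the original theorem, with its figure of $77$ on $100$ vertices.

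The proof in \cite{CDR} starts from the existence of the Steiner system $S(3,6,22)$. It determines how the blocks meet, by way of a projective plane and a symmetric design, and then finds a basis for a row space over $\F_3$. The last step can be replaced by an appeal to the spectrum of the graph, in which the eigenvalue $2$ has multiplicity $77$; ranks of this kind are studied in \cite{BvE}. But one must then construct the graph and prove it strongly regular, and that is where the work lies.

We remove this work by obtaining the rank directly from the definition of the graph. Each vertex is a parabola in the plane $\F_5^2$. To it we attach the difference of the indicator functions of two of its translates, a vector in a space of dimension $20$. The inner products of these vectors give, up to signs and a scalar, the matrix $2I-A$ plus a matrix of rank at most $3$, where $A$ is the adjacency matrix. Thus $77=100-20-3$. The only facts about $\F_5$ that we need are that one can complete the square and that the squares are $0$ and $\pm1$.

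The closest earlier construction is that of Hafner \cite{Hafner}. Extending Robertson's pentagon--pentagram model of the Hoffman--Singleton graph, he describes the Higman--Sims graph on $\mathbb{Z}_4\times\mathbb{Z}_5\times\mathbb{Z}_5$ by linear and quadratic equations. Our model has the same layout and was suggested by his. Related descriptions as a Cayley graph are due to J{\o}rgensen and Klin \cite{JK}. The choice of vectors was suggested by the mutually unbiased bases made from quadratic phases \cite{WF}. What we add is the adjacency rule in terms of roots, and the inner product identity (\ref{Eq:Gram}) which makes the proof short.

Sections \ref{Sec:Def}, \ref{Sec:Asym} and \ref{Sec:Frac} recall standard material on the game, the asymptotic guessing number and fractional clique covers. The graph and the proof of the theorem are in Section \ref{Sec:Main}.

\section{Definitions}\label{Sec:Def}

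All graphs are finite, simple and undirected. We write $A$ for the adjacency matrix of the graph under discussion, $I$ for the identity matrix and $J$ for the all-one matrix.

Let $G$ have $n$ vertices and let $s\geq2$ be an integer. In the \emph{guessing game} $(G,s)$, each vertex $v$ receives a value $z_v$ from an alphabet of size $s$, uniformly and independently. A \emph{strategy} prescribes for each $v$ a guess, which is a function of the values at the neighbours of $v$. An assignment $z=(z_v)$ is \emph{winning} if the guess of every $v$ equals $z_v$. If $W$ is the largest number of winning assignments for any strategy, then the \emph{guessing number} is
\[
\gn(G,s)=\log_s W .
\]
Equivalently, the best probability of winning is $s^{\gn(G,s)-n}$.

\section{The asymptotic guessing number}\label{Sec:Asym}

The \emph{asymptotic guessing number} is $\gn(G)=\lim_{s\to\infty}\gn(G,s)$. The limit exists for every graph \cite{CM,GR}; we use this only so that $\gn(G)$ is defined. The following two bounds are well known. The second is a case of the linear strategies of \cite{Riis,CDR}, whose rank parameter goes back to Haemers \cite{Haemers}.

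\begin{lemma}\label{Lem:Bounds}
Let $G$ be a graph on $n$ vertices.
\begin{itemize}
\item[\rm(a)] If $G$ has an independent set of size $k$, then $\gn(G)\leq n-k$.
\item[\rm(b)] If $2I-A$ has rank at most $r$ over $\Q$, then $\gn(G,p)\geq n-r$ for every odd prime $p$, and hence $\gn(G)\geq n-r$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For any strategy, a winning assignment is determined by its values outside the independent set. So there are at most $s^{n-k}$ winning assignments.

(b) Use the alphabet $\F_p$, and let each player guess half the sum of the values it sees. The winning assignments are the solutions of $(2I-A)z=0$ over $\F_p$. All minors of order $r+1$ of this integer matrix vanish, so its rank over $\F_p$ is at most $r$, and there are at least $p^{n-r}$ solutions. Now let $p\to\infty$.
\end{proof}

\section{The fractional clique cover bound}\label{Sec:Frac}

A \emph{fractional clique cover} of $G$ gives non-negative weights to the cliques so that the cliques through each vertex have total weight at least $1$. The least possible sum of all the weights is denoted by $\kappa_f(G)$. The bound of Christofides and Markstr\"om \cite{CM}, which we need only for comparison, is
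\[
\gn(G)\geq |V(G)|-\kappa_f(G).
\]

\begin{remark}\label{Rk:Half}
If $G$ is triangle-free and regular of degree $k\geq1$, then $\kappa_f(G)=|V(G)|/2$. Indeed, no clique covers more than two vertices, and giving every edge weight $1/k$ attains this value.
\end{remark}

\section{A triangle-free graph with large guessing number}\label{Sec:Main}

We write $\F_5=\{0,\pm1,\pm2\}$. A \emph{quadratic} is a polynomial of degree exactly $2$ over $\F_5$, and roots are counted in $\F_5$ without multiplicity.

\begin{definition}\label{Def:H}
The vertices of the graph $H$ are the $4\cdot5\cdot5=100$ quadratics. Two of them, $f$ and $g$, with leading coefficients $a$ and $b$, are adjacent if one of the following holds:
\begin{itemize}
\item $b=a$, and $f-g$ is one of the constants $\pm2a$;
\item $b=\pm2a$, and $f-g$ has exactly one root;
\item $b=-a$, and $f-g$ has exactly two roots.
\end{itemize}
\end{definition}

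The rule is symmetric in $f$ and $g$, because $2^2=-1$.

Every quadratic has a unique expression
\[
h=d\,\bigl((x-r)^2+m\bigr),\qquad d,r,m\in\F_5,\quad d\neq0 ,
\]
and we call $m$ its \emph{type}. As $x$ runs through $\F_5$, the values of $h(x)/d$ are $m,\ m+1,\ m+1,\ m-1,\ m-1$. For $j=0,1,2$, let $n_j$ be the number of these values which lie in $\{j,-j\}$. In particular, $n_0$ is the number of roots of $h$. We obtain the following table.
\begin{equation}\label{Eq:Table}
\begin{array}{c|c|ccc|cc}
m & \text{values of } h/d & n_0 & n_1 & n_2 & n_1-2n_0 & n_1-n_2\\ \hline
0    & 0,1,1,-1,-1      & 1 & 4 & 0 & 2  & 4\\
\pm1 & \pm(1,2,2,0,0)   & 2 & 1 & 2 & -3 & -1\\
\pm2 & \pm(2,-2,-2,1,1) & 0 & 2 & 3 & 2  & -1
\end{array}
\end{equation}
So the second adjacency rule asks that $f-g$ have type $0$, and the third that it have type $\pm1$.

\begin{proposition}\label{Prop:Basic}
The graph $H$ has the following properties.
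\begin{itemize}
\item[\rm(a)] Every vertex has degree $22$.
\item[\rm(b)] There are no triangles.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Among the quadratics with a given leading coefficient there are five of each type. So a vertex with leading coefficient $a$ has $2$, $5$, $5$ and $10$ neighbours with leading coefficients $a$, $2a$, $-2a$ and $-a$ respectively.

(b) The vertices with leading coefficient $a$ induce five disjoint pentagons, so no triangle lies among them.

Suppose that a triangle consists of $f$ and $f+2a$, with leading coefficient $a$, and a vertex $g$ with leading coefficient $b\neq a$. The types of $f-g$ and $f+2a-g$ differ by $2a/(a-b)\neq0$. If $b=\pm2a$, both types must be $0$, which is impossible. If $b=-a$, the types differ by $1$ and must both lie in $\{1,-1\}$, which is also impossible.

In the remaining case the three leading coefficients are distinct. Two of them are then opposite, and we can name the vertices $f,g,k$ so that their leading coefficients are $a,-a,2a$. By the second rule, $f-k=-a(x-r)^2$ and $g-k=2a(x-t)^2$ for some $r,t\in\F_5$. Hence
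\[
f-g=-a\bigl((x-r)^2+2(x-t)^2\bigr).
\]
Since $-2$ is not a square, this can vanish only at $x=t$. But the third rule requires two roots.
\end{proof}

\begin{theorem}[Cameron, Dang and Riis]\label{Thm:Main}
There is a triangle-free graph on $100$ vertices with asymptotic guessing number at least $77$. Specifically,
\[
77\leq\gn(H)\leq78,\qquad\text{whereas}\qquad |V(H)|-\kappa_f(H)=50 .
\]
\end{theorem}

\begin{proof}
By Proposition \ref{Prop:Basic}, $H$ is triangle-free and each neighbourhood is an independent set of size $22$. Lemma \ref{Lem:Bounds}(a) gives the upper bound, and Remark \ref{Rk:Half} gives the value $50$. The lower bound follows from Lemma \ref{Lem:Bounds}(b) and the next proposition.
\end{proof}

\begin{proposition}\label{Prop:Rank}
If $A$ is the adjacency matrix of $H$, then $2I-A$ has rank at most $23$ over $\Q$.
\end{proposition}

\begin{proof}
For a vertex $f$ with leading coefficient $a$, define $u_f\colon\F_5^2\to\Q$ by
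\[
u_f(x,y)=\begin{cases}
\phantom{-}1 & \text{if } y=f(x)+a,\\
-1 & \text{if } y=f(x)-a,\\
\phantom{-}0 & \text{otherwise.}
\end{cases}
\]
Each $u_f$ sums to zero along each of the five vertical lines. These vectors therefore lie in a space of dimension $5\cdot4=20$, and their Gram matrix, for the standard inner product, has rank at most $20$.

Let $g$ be a vertex with leading coefficient $b$, and let $N(t)$ be the number of $x\in\F_5$ with $f(x)-g(x)=t$. Counting the points where the curves $y=f(x)\pm a$ meet the curves $y=g(x)\pm b$ gives
\[
\langle u_f,u_g\rangle=N(a-b)+N(b-a)-N(a+b)-N(-a-b).
\]
When $b\neq a$, we evaluate this by applying table (\ref{Eq:Table}) to $h=f-g$, for which $d=a-b$.
\begin{itemize}
\item If $b=-a$, then $a+b=0$, so $\langle u_f,u_g\rangle=n_1-2n_0=2-5A_{fg}$.
\item If $b=\pm2a$, then $a+b=\pm2d$, so $\langle u_f,u_g\rangle=n_1-n_2=-1+5A_{fg}$.
\item If $b=a$, then $\langle u_f,u_g\rangle=2N(0)-N(2a)-N(-2a)$. This is $0$ if $f-g$ has degree one, since $N$ is then identically $1$. If $f-g$ is the constant $0$, $\pm2a$ or $\pm a$, it is $10$, $-5$ or $0$ respectively. So $\langle u_f,u_g\rangle=10I_{fg}-5A_{fg}$.
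\end{itemize}
Put $\varepsilon_f=1$ if $a=\pm1$ and $\varepsilon_f=-1$ if $a=\pm2$, so that $\varepsilon_f\varepsilon_g=-1$ exactly when $b=\pm2a$. The three cases combine into the identity
\begin{equation}\label{Eq:Gram}
5\,\varepsilon_f\varepsilon_g\,(2I-A)_{fg}=\langle u_f,u_g\rangle-C_{fg},
\qquad\text{where}\quad
C_{fg}=\begin{cases}
\phantom{-}0 & \text{if } b=a,\\
\phantom{-}2 & \text{if } b=-a,\\
-1 & \text{if } b=\pm2a.
\end{cases}
\end{equation}
The matrix $C$ has only four distinct rows, one for each value of $a$, and their sum is zero because $0+2-1-1=0$. So $C$ has rank at most $3$. Multiplying rows and columns by non-zero scalars does not change the rank, and therefore $2I-A$ has rank at most $20+3$.
\end{proof}

This completes the proof of Theorem \ref{Thm:Main}. To see that it concerns the same graph as \cite{CDR}, we use the theorem of Gewirtz \cite{Gewirtz} that, up to isomorphism, the Higman--Sims graph \cite{HS} (first found by Mesner \cite{Mesner}) is the only strongly regular graph with parameters $(100,22,0,6)$.

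\begin{proposition}\label{Prop:HS}
The graph $H$ is the Higman--Sims graph.
\end{proposition}

\begin{proof}
The all-one vector is an eigenvector of $A$ with eigenvalue $22$, and by Proposition \ref{Prop:Rank} we can choose $77$ independent eigenvectors with eigenvalue $2$. Let $\theta_1,\ldots,\theta_{22}$ be the remaining eigenvalues. From $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=2200$ we get $\sum\theta_i=-176$ and $\sum\theta_i^2=1408$. Hence
\[
\sum_i(\theta_i+8)^2=1408-16\cdot176+22\cdot64=0,
\]
and every $\theta_i$ equals $-8$. So $(A-2I)(A+8I)$ multiplies the all-one vector by $600$ and vanishes on its orthogonal complement; that is, it equals $6J$. Rearranging gives $A^2=22I+6(J-I-A)$, which says that $H$ is strongly regular with parameters $(100,22,0,6)$.
\end{proof}

\begin{remark}
The proof of Proposition \ref{Prop:HS} does not use Proposition \ref{Prop:Basic}(b), so it confirms independently that $H$ has no triangles. Also, Lemma \ref{Lem:Bounds}(b) gives $\gn(H,p)\geq77$ for every odd prime $p$. For $p=3$ we have $2I-A=-(A+I)$, and we recover the strategy of \cite{CDR}.
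\end{remark}

The argument does not narrow the gap between the two bounds, so it leaves the following question from \cite{CDR} unanswered.

\begin{problem}
Where in the interval $[77,78]$ does $\gn(H)$ lie?
\end{problem}

\end{document}
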